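# Lossless Persistence B-Spline Grids: Identifiability of Persistence Diagrams from the Control Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** The persistence B-spline grid (PBSG) represents a persistence diagram by the $h\times h$ coefficients of a bicubic spline fitted to weights on its points. We ask when these coefficients determine the diagram. For the global Gaussian and sinc-Gaussian weights, the answer is governed by the rank $\rho$ of value-and-gradient interpolation at the $M$ points. Almost every diagram with $\rho\ge 2M+8$ is determined among all diagrams with at most $M$ points, and almost no diagram with $\rho<2M$ is. This holds for every kernel width and every number of fitting iterations. Uniformly random diagrams have a sharp threshold at $M=\lambda_*h^2$, where $0.46<\lambda_*<1/2$. With local weights, identifiability already fails when $M\gg h^{16/9}$. The main tool is the Ax–Schanuel theorem.

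## 1 Introduction

A persistence diagram (PD) records the births and deaths of the topological features of a data set. Most learning methods need it converted into a vector, and whatever the conversion discards is lost to every later stage.

Dong, Lin and Zhou (2019) proposed a conversion based on data fitting. Each point receives an *eminence value*. This value is either local, depending only on the persistence of the point, or global, given by a kernel sum over the diagram. A bicubic spline is fitted to these values, and its control grid is the PBSG. They proved stability estimates and found that global values usually classify better than local ones. They also emphasized that the grid retains the whole fitted function.

We ask whether the grid retains the *diagram*. There is an obvious reason for doubt. Only sixteen B-splines are nonzero on a grid cell, while nine points in that cell have eighteen coordinates. We show that this obstruction is real for local eminence values and that global ones remove it. Points in sparse regions have control coefficients to spare, and their eminence values store the information that crowded cells cannot hold.

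### 1.1 Related Work

To our knowledge, identifiability of the PBSG has not been studied. The closest results concern other representations.

**Injective representations**: Persistence landscapes are invertible (Bubenik, 2020), and unweighted Gaussian persistence surfaces are injective (Chung et al., 2022). Both statements use a whole function. Di Fabio and Ferri (2015) encode the points as the roots of a complex polynomial, which takes $2M$ real coordinates. For fixed grids, Heo, Kim and Yoo (2026) stress that cell averages lose the variation inside a cell.

**Sums of features**: Amir et al. (2023) showed that $4M+1$ sums of suitable analytic features with random parameters separate all planar multisets with at most $M$ points. They also showed that piecewise linear features never do. Our conclusion concerns almost every diagram, but it holds for one prescribed, non-additive map. Identifiability theorems for weighted sums, such as that of Chiantini, Ottaviani and Vannieuwenhoven (2017), treat the weights as extra unknowns. Here that approach would require $M\le h^2/3$ and at most five points in each cell. Our criterion goes beyond both limits.

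**Borrowed ideas**: The link between dimension and value-and-gradient interpolation is Terracini's lemma. Our transcendence count is modeled on the predimension of Zilber (2005) and rests on the theorem of Ax (1971). We also use the theorem of Boutin and Kemper (2004) on unlabeled distances.

### 1.2 Contributions

We prove three results.

1. A rank criterion decides whether the global PBSG determines a generic diagram, apart from eight borderline values of the rank (Theorem 9). The same rank gives the number of lost dimensions to within three (Theorem 8).
2. For every sampling density, random diagrams have a sharp identifiability threshold of order $h^2$ (Theorem 12). For the uniform density it exceeds 92% of the limit $h^2/2$ imposed by counting coordinates.
3. No analytic local eminence function reaches this order (Theorem 13).

## 2 Background

This section recalls the PBSG and states the main theorems that we cite.

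### 2.1 Persistence B-Spline Grid

Fix $m>0$, $c\in\mathbb R$ and an integer $h\ge4$. A point $P=(x,y)$ has persistence $w(P)=y-x$ and normalized coordinates $(s,t)=((x-c)/m,(y-x)/m)$. Let $\mathcal R$ be the region where $0\le s\le1$ and $0<t\le1$. A diagram is a finite multiset in $\mathcal R$. We write it as $D=(P_1,\dots,P_M)$ and put $w_l=w(P_l)$.

Let $B_1,\dots,B_h$ be the cubic B-splines on $[0,1]$ with $h-3$ equal knot intervals and fourfold end knots. Inside the $i$th interval, exactly $B_i,\dots,B_{i+3}$ are positive. The knot lines divide $\mathcal R$ into *cells*. Let $\mathbf b(P)\in\mathbb R^{h^2}$ list the products $B_i(s)B_j(t)$. Their linear combinations, called splines, include $1,s,t$ and $st$. The collocation matrix $\mathbf B$ has rows $\mathbf b(P_l)^T$.

The eminence vector $\mathbf Z$ has entries

$$z_k=\mathcal E_L(w_k)\quad\text{(local)},\qquad\text{or}\qquad z_k=\sum_{l=1}^M w_l\,\mathcal K(P_k-P_l)\quad\text{(global)}.$$

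It is fitted by least-squares progressive-iterative approximation (LSPIA; Deng and Lin, 2014):

$$\widetilde{\mathbf Z}_{(0)}=0,\qquad \widetilde{\mathbf Z}_{(k+1)}=\widetilde{\mathbf Z}_{(k)}+C^{-1}\mathbf B^T(\mathbf Z-\mathbf B\widetilde{\mathbf Z}_{(k)}),\qquad C\ge\|\mathbf B^T\|_\infty .$$

The PBSG is $\Phi(D)=\widetilde{\mathbf Z}_{(N)}$. We allow $N=\infty$, which denotes the minimum-norm least-squares solution.

For finite $N$, put $g(\mu)=C^{-1}\sum_{k=0}^{N-1}(1-\mu/C)^k$. For $N=\infty$, put $g(\mu)=1/\mu$ for $\mu>0$ and $g(0)=1$. Then

$$\Phi=\mathbf\Psi\mathbf Z,\qquad \mathbf\Psi=g(\mathbf B^T\mathbf B)\mathbf B^T=\mathbf B^T\mathbf G,\qquad \mathbf G=g(\mathbf B\mathbf B^T).\tag{1}$$

Since $\|\mathbf B\|_2^2\le\|\mathbf B\|_\infty\|\mathbf B^T\|_\infty\le C$, both $\mathbf G$ and $g(\mathbf B^T\mathbf B)$ are positive definite.

### 2.2 Three Known Theorems

**Ax–Schanuel theorem** (Ax, 1971). *Let $f_1,\dots,f_p$ be complex-valued analytic functions on a real ball, linearly independent over $\mathbb Q$ modulo constants. If their Jacobian has generic rank $d$, then*

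$$\operatorname{trdeg}_{\mathbb C}\mathbb C(f_1,\dots,f_p,e^{f_1},\dots,e^{f_p})\ge p+d.$$

**Boutin–Kemper theorem** (2004). *Outside the zero set of a nonzero polynomial, a configuration of $M\ge4$ planar points is determined by its multiset of pairwise distances, up to relabeling and an isometry.*

**Schoenberg–Whitney theorem with double sites** (Karlin and Ziegler, 1966). *Let $0<s_1\le\dots\le s_h<1$, with no value occurring more than twice, and suppose that $B_i(s_i)>0$ for all $i$. A combination of $B_1,\dots,B_h$ that vanishes at these sites, doubly at the repeated ones, is zero.*

## 3 Identifiability and an Algebraic Model

**Assumption 1.**

1. The number of iterations satisfies $1\le N\le\infty$.
2. The parameter $C$ is either $\|\mathbf B^T\|_\infty$ or a number $C\ge M$ depending only on $M$.
3. For some $a>0$, the kernel is
$$\mathcal K(x,y)=e^{-a(x^2+y^2)}\qquad\text{or}\qquad \mathcal K(x,y)=\frac{\sin\pi x}{\pi x}\,\frac{\sin\pi y}{\pi y}\,e^{-a(x^2+y^2)}.$$

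This covers the step sizes of Dong, Lin and Zhou and, up to a constant factor, both kernels in their reported comparisons. Unless stated otherwise, $\Phi$ is the global PBSG. "Almost every" refers to Lebesgue measure on $\mathcal R^M$.

### 3.1 Identifiability and Hermite Rank

**Definition 1.** A diagram with $M$ points is *identifiable* if no other diagram with at most $M$ points has the same PBSG.

**Definition 2.** The *Hermite space* of $D$ is the span of the $3M$ vectors $\mathbf b(P_l)$, $\partial_x\mathbf b(P_l)$, $\partial_y\mathbf b(P_l)$. Its dimension $\rho=\rho(D)$ is the *Hermite rank*. The span of the vectors $\mathbf b(P_l)$ alone is denoted by $V$.

The Hermite rank does not depend on $N$, $C$ or $\mathcal K$.

Call an open ball in $\mathcal R^M$ *regular* if the following hold on it:

- each point stays in one open cell, and no three points are collinear;
- any four or fewer of the vectors $\mathbf b(P_l)$ are linearly independent;
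- $\rho$ and $\dim V$ are constant;
- $\mathbf G$ and $g(\mathbf B^T\mathbf B)$ are rational functions of $D$ without poles.

Almost every diagram lies in a regular ball. Indeed, $\mathbf B$ is piecewise polynomial, and the second condition is generic because $1,s,t,st$ are splines. For the last condition, $\|\mathbf B^T\|_\infty$ is locally a maximum of finitely many polynomials, and a pseudoinverse is locally rational where the rank is constant.

### 3.2 The Field of a Diagram

Let $M\ge3$, and regard all quantities as functions on a regular ball. Let $E$ be the set of unordered pairs of distinct indices. In birth–death coordinates, put

$$q_{kl}=|P_k-P_l|^2,\qquad Y_{kl}=e^{-aq_{kl}},\qquad K_{kl}=\mathcal K(P_k-P_l).$$

The *exponents* of $D$ are the $p=|E|+2M$ functions $-aq_{kl}$, $\mathrm i\pi x_l$ and $\mathrm i\pi y_l$. They are linearly independent modulo constants. By Ax–Schanuel, their exponentials and the $2M$ coordinates of $D$ are algebraically independent. Define

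$$\mathbb F_0=\mathbb C(e^{\mathrm i\pi x_l},e^{\mathrm i\pi y_l}:1\le l\le M),\qquad \mathbb F=\mathbb F_0(D,Y).$$

For both kernels, $K_{kl}/Y_{kl}$ is a nonzero element of $\mathbb F_0(D)$.

Let $\chi_l$ be the $l$th column of $\mathbf\Psi$ divided by $w_l$. By (1), any four or fewer of these vectors are independent, and

$$\Phi=\sum_l w_l^2\chi_l+\sum_{kl\in E}\mathbf v_{kl},\qquad \mathbf v_{kl}=K_{kl}w_kw_l(\chi_k+\chi_l).\tag{2}$$

Thus $\mathbf v_e$ is $Y_e$ times a nonzero vector over $\mathbb F_0(D)$.

We compute transcendence degrees using derivations, denoted by a dot. The transcendence degree over $\mathbb F_0$ of a subset of $\mathbb F$ is the codimension of the space of $\mathbb F_0$-derivations annihilating it. Such a derivation is specified by arbitrary values of $\dot D\in\mathbb F^{2M}$ and $u=(\dot Y_e/Y_e)\in\mathbb F^E$. For a suitable matrix $\mathbf J$,

$$\dot{\mathbf Z}=\mathbf J\dot D+\mathbf Lu,\qquad (\mathbf Lu)_k=\sum_{l\ne k}w_lK_{kl}u_{kl}.$$

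For every $\gamma\in\mathbb F^M$,

$$\sum_k\gamma_kw_k(\mathbf Lu)_k=\sum_{kl\in E}K_{kl}w_kw_l(\gamma_k+\gamma_l)u_{kl}.\tag{3}$$

Since $M\ge3$, the right side vanishes for all $u$ only when $\gamma=0$. Hence $\mathbf L$ is onto.

Put $\alpha=\mathbf G\mathbf Z$. It follows that $(\dot D,\dot\alpha)$ can be prescribed freely, so the entries of $D$ and $\alpha$ are algebraically independent over $\mathbb F_0$. We have

$$\Phi=\mathbf B^T\alpha,\qquad \dot\Phi=\dot{\mathbf B}^T\alpha+\mathbf B^T\dot\alpha.\tag{4}$$

Therefore $\dot\Phi$ ranges over the whole Hermite space, and over $V$ when $\dot D=0$. The same Jacobian computation gives

$$\operatorname{trdeg}_{\mathbb C}\mathbb C(\Phi)=\rho.\tag{5}$$

## 4 Identifiability of the Global PBSG

The proof has three steps.

1. We establish two facts about infinitesimal motions of a diagram.
2. We bound a transcendence count from above and below. This forces two families of diagrams with the same PBSG to have linearly related squared distances.
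3. We show that the two families agree, and deduce the criterion.

### 4.1 Motions of a Diagram

A *motion* is a tuple $\dot D=(\dot P_l)$. It induces $\dot q_{kl}=2(P_k-P_l)\cdot(\dot P_k-\dot P_l)$, and it is *rigid* if $\dot q=0$. The rigid motions form the three-dimensional space given by $\dot P_l=v+\omega P_l^\perp$. A nonzero rigid motion fixes at most one point.

**Lemma 3.** *Let $n\ge3$ points have coordinates that are algebraically independent over $\mathbb C$. Let $U\subset\mathbb C^{\binom n2}$ be a subspace of dimension at most $n-3$. Over any extension field, a motion with $\dot q$ in the span of $U$ is rigid.*

*Proof.* Identify a vector $u$ with the quadratic form $\sum_{k<l}u_{kl}\xi_k\xi_l$ on the hyperplane $\sum_k\xi_k=0$. Evaluation at differences of coordinate vectors shows that this identification is injective. The form of $q$ is $-|\sum_k\xi_kP_k|^2$. Hence the form of $\dot q$ vanishes where $\sum_k\xi_kx_k=\sum_k\xi_ky_k=0$.

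A space of quadratic forms in $j$ variables that has dimension less than $j$ restricts injectively to a generic hyperplane. Indeed, its projectivization has dimension at most $j-2$ and each nonzero member has at most two linear factors, whereas hyperplanes form a variety of dimension $j-1$.

Apply this to $\sum_k\xi_kx_k=0$ with $j=n-1$. Then apply it over $\mathbb C(x_1,\dots,x_n)$ to $\sum_k\xi_ky_k=0$ with $j=n-2$. This gives $\dot q=0$. ∎

**Lemma 4.** *Suppose that the points of $D$ are distinct and $\rho\ge2M+8$. For every nonzero rigid motion, $\dot{\mathbf B}^T$ has rank at least $7$ modulo $V$.*

*Proof.* The Hermite space is spanned by $V$, the columns of $\dot{\mathbf B}^T$, one further derivative at each moving point, and two at the fixed point if there is one. So $\rho$ exceeds the rank in question by at most $M+(M+1)$. ∎

### 4.2 A Transcendence Count

Write $Y^\eta=e^{-a\,\eta\cdot q}$. For a subspace $H\subset\mathbb Q^E$, define

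$$\delta(H)=\operatorname{trdeg}_{\mathbb F_0}\mathbb F_0\big(\Phi,\ \eta\cdot q,\ Y^\eta:\eta\in H\cap\mathbb Z^E\big)-\dim H.\tag{6}$$

A *coincidence of dimension $d$* is an analytic immersion $(D,D')$ of a $d$-dimensional ball into a product of two regular balls of $\mathcal R^M$, such that $D$ and $D'$ are submersions and $\Phi(D)=\Phi(D')$. Primes denote the objects attached to $D'$. The *shared space* of the coincidence consists of those $\eta\in\mathbb Q^E$ for which $\eta\cdot q$ is a rational linear combination of the $q'_e$ plus a constant.

**Lemma 5.** *The shared space $H$ of a coincidence of dimension $d$ satisfies $\delta(H)\le4M-d$.*

*Proof.* Since $D$ and $D'$ are submersions, $\mathbb F$ and $\mathbb F'$ embed in the field of meromorphic functions on the ball. Each has transcendence degree $p+2M$ over $\mathbb C$.

Let $\Lambda$ and $\Lambda'$ be the rational spans of the two sets of exponents, modulo constants, and let $\ell=\dim(\Lambda\cap\Lambda')$. Ax–Schanuel gives

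$$\operatorname{trdeg}_{\mathbb C}\mathbb F\mathbb F'\ge2p-\ell+d.$$

A subset of $\mathbb F$ that is algebraic over $\mathbb F'$ therefore has transcendence degree over $\mathbb C$ at most

$$2(p+2M)-(2p-\ell+d)=4M-d+\ell.$$

Separating real and imaginary parts splits $\Lambda\cap\Lambda'$ into two summands. The real summand has dimension $\dim H$. The imaginary summand has a basis of integer combinations of the $\mathrm i\pi x_l$ and $\mathrm i\pi y_l$. The exponentials of this basis are $\ell-\dim H$ algebraically independent elements of $\mathbb F_0$.

These elements, as well as $\Phi$, $\eta\cdot q$ and $Y^\eta$ in (6), are algebraic over $\mathbb F'$. Hence

$$(\ell-\dim H)+(\delta(H)+\dim H)\le4M-d+\ell.\qquad∎$$

The core lemma gives the opposite estimate.

**Lemma 6.** *For every subspace $H\subset\mathbb Q^E$:*

1. *$\delta(H)\ge\min\{\rho-2,\,2M-3\}$;*
2. *if $\rho\ge2M+3$, then $\delta(H)\ge2M$, with equality only when $H=\mathbb Q^E$.*

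Lemmas 3–6 rule out nontrivial coincidences.

**Lemma 7.** *In a coincidence of dimension $2M$ with $\rho(D)\ge2M+8$, the tuple $D'$ is a relabeling of $D$.*

Lemmas 6 and 7 are proved in Section 7.

### 4.3 The Rank Criterion

**Theorem 8 (Lost dimensions).** *Let $M\ge3$. Near almost every $D\in\mathcal R^M$, the diagrams with the same global PBSG form a manifold whose dimension $\nu$ satisfies*

$$2M-\rho\le\nu\le\max\{2M-\rho+2,\,3\}.$$

*If $\rho\ge2M+3$, then $\nu=0$.*

*Proof.* Near almost every $D$, the map $\Phi$ is analytic of constant rank, say $2M-\nu$. Differentiating $\Phi=\mathbf B^T\alpha$ shows that this rank is at most $\rho$.

By the constant rank theorem, the nearby pairs with equal PBSG form a coincidence of dimension $2M+\nu$. Lemma 5 gives $\delta(H)\le2M-\nu$ for its shared space, and Lemma 6 gives the remaining assertions. ∎

**Theorem 9 (Identifiability).** *Let $M\ge3$. Under Assumption 1:*

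1. *almost every diagram with $\rho\ge2M+8$ is identifiable from its global PBSG;*
2. *almost no diagram with $\rho<2M$ is identifiable from its global PBSG.*

*Proof.* Part (2) follows from Theorem 8. For part (1), that theorem lets us work in a regular ball $\mathcal O$ on which $\rho\ge2M+8$ and $\Phi$ is an embedding.

Call a competing diagram *good* if it has $M$ points, lies in a regular ball, and is a point where the differential of $\Phi$ is injective. We first discard all other competitors.

The matrix $\mathbf\Psi$ is semialgebraic in the diagram, and $\mathbf Z$ is analytic. Hence each $\mathcal R^{M'}$ with $M'\le M$ is a finite union of analytic manifolds on which $\Phi$ is analytic (Bochnak, Coste and Roy, 1998). A competitor that is not good lies in a piece of dimension less than $2M$, or in a null subset or the critical set of a piece of dimension $2M$. By the area formula, the images of these sets have zero $2M$-dimensional Hausdorff measure. Their preimage in $\mathcal O$ is therefore null.

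Cover the good competitors by countably many regular balls $\mathcal O'$ embedded by $\Phi$. For each of them, consider

$$\{D\in\mathcal O:\Phi(D)\in\Phi(\mathcal O')\}.$$

Near each of its points, this set is defined by analytic equations. It is thus either null near that point or contains a ball around it. On such a ball, $D'=(\Phi|_{\mathcal O'})^{-1}(\Phi(D))$ defines a coincidence of dimension $2M$. By Lemma 7, $D'$ and $D$ are the same diagram. ∎

Call a point *isolated* if no other point lies in the $7\times7$ block of cells centered on its cell.

**Corollary 10.** *Almost every diagram consisting of $n$ unrestricted points and $k\ge2n+8$ isolated points is identifiable. If the $n$ points lie in one cell and $k<2n-16$, almost no such diagram is identifiable.*

*Proof.* An isolated point shares no B-spline with another point. It contributes exactly $3$ to $\rho$, because affine functions are splines. The points of one cell contribute at most $16$. Apply Theorem 9 with $M=n+k$. ∎

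Thus an arbitrarily crowded cell can be resolved, and about two isolated points per point of that cell are necessary and sufficient.

## 5 Random Diagrams

Let the normalized coordinates of the $M$ points be independent, with a fixed probability density $f$ on $[0,1]^2$. All limits are taken as $h\to\infty$ and $M\to\infty$.

### 5.1 Threshold for Global Eminence

**Lemma 11.** *There is a concave function $R:[0,\infty)\to[0,1)$, with $R(0)=0$, $R'(0)=3$ and $R(0.46)>0.93$, such that for every density $f$,*

$$M/h^2\to\lambda\quad\Longrightarrow\quad \mathbb E\rho/h^2\to R_f(\lambda):=\int_{[0,1]^2}R(\lambda f).$$

*For fixed $h$ and $f$, the expectation $\mathbb E\rho$ is concave in $M$.*

The proof is in Section 8.

**Theorem 12 (Sharp threshold).** *For every density $f$, the equation $R_f(\lambda)=2\lambda$ has a unique positive root $\lambda_f$, and $\lambda_f<1/2$. The probability that the diagram is identifiable from its global PBSG tends to*

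- *$1$ if $\limsup M/h^2<\lambda_f$;*
- *$0$ if $\liminf M/h^2>\lambda_f$.*

*For the uniform density, the threshold $\lambda_*$ satisfies $0.46<\lambda_*<1/2$.*

*Proof.* The function $R_f(\lambda)-2\lambda$ is concave and vanishes at $0$. Its derivative there is $1$, by dominated convergence, and it is negative at $1/2$. So it has a unique positive root, at which it changes sign. For the uniform density, $R(0.46)>0.92$ gives $\lambda_*>0.46$.

By concavity, $\mathbb E\rho/M$ is nonincreasing in $M$. Compare $M$ with $\lfloor\lambda h^2\rfloor$, for a fixed $\lambda$ slightly below or above $\lambda_f$. For some $\varepsilon>0$, we eventually have $\mathbb E\rho\ge(2+\varepsilon)M$ in the first case and $\mathbb E\rho\le(2-\varepsilon)M$ in the second.

Moving one point changes $\rho$ by at most $3$. The bounded differences inequality (McDiarmid, 1989) gives

$$\Pr\big(|\rho-\mathbb E\rho|\ge\varepsilon M/2\big)\le2e^{-\varepsilon^2M/18}.$$

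Theorem 9 completes the proof. ∎

### 5.2 Comparison with Local Eminence

**Theorem 13.** *Let $\mathcal E_L$ be real analytic and let $f$ be uniform. If $M/h^{16/9}\to\infty$, the probability that the diagram is identifiable from its local PBSG tends to $0$.*

*Proof.* An analytic map into a space of smaller dimension has a fiber of positive dimension through almost every point. This settles the case $M>h^2/2$, so assume $M\le h^2/2$.

Choose $\asymp h^2$ disjoint $7\times7$ blocks of cells, and put $\beta=(h-3)^{-2}$. The probability that a given block contains exactly nine points, all in its central cell, is

$$\binom M9\beta^9(1-49\beta)^{M-9}\asymp(M/h^2)^9.$$

So the expected number of such blocks is of order $M^9/h^{16}$, which tends to infinity. For two blocks, the joint probability is at most $(1-49\beta)^{-18}=1+o(1)$ times the product of the probabilities. By Chebyshev's inequality, such a block exists with probability tending to $1$.

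Fix all points outside this block. The matrix $\mathbf B$ is block diagonal, with a $9\times16$ block for the nine points. The other control coefficients depend on these points only through $C$. Holding $C$ and the sixteen coefficients constant imposes seventeen conditions, analytic near almost every point, on eighteen coordinates. Almost surely, the nine points can therefore move without changing the PBSG. ∎

## 6 Discussion

The local and global PBSG use the same splines and the same fitting algorithm, but they retain different amounts of information. For the local version, one crowded cell with empty surroundings destroys identifiability. For the global version, only the total Hermite rank matters, apart from the borderline values.

The choice of kernel is essential. Dong, Lin and Zhou also tested $\mathcal K(x,y)=(1+ax^2)(1+ay^2)$. With this kernel, the contribution of a cell to the eminence function is described by nine coefficients. Fourteen points in a cell with empty surroundings have $28>16+1+9$ coordinates. The last paragraph of the proof of Theorem 13 then shows that they are generically not identifiable, however many isolated points are added.

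Our results concern exact values. They give no inverse stability estimate and no efficient decoding algorithm, and they do not compare the PBSG with persistence images. They also say nothing about null families, such as zero-dimensional Vietoris–Rips diagrams, whose points lie on a line. Identifiability in the range $2M\le\rho\le2M+7$ and the exact value of $\lambda_*$ remain open.

## 7 Appendix: Proofs of the Lemmas in Section 4

### Proof of Lemma 6

Let $U\subset\mathbb F^E$ be the annihilator of $H$, and let $T$ be the space of motions with $\dot q\in U$. The space $T$ contains the rigid motions. A derivation $(\dot D,u)$ annihilates all the functions $\eta\cdot q$ and $Y^\eta$ in (6) exactly when it belongs to $T\times U$.

Let $\kappa$ be the rank of $(\dot D,u)\mapsto\dot\Phi$ on $T\times U$. The derivations annihilating all generators in (6) form a space of dimension $\dim T+\dim U-\kappa$. Hence

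$$\delta(H)=2M-\dim T+\kappa.\tag{7}$$

Let $W$ be the space of $\gamma\in\mathbb F^M$ for which (3) vanishes for all $u\in U$. Its dimension is $r=M-\dim\mathbf L(U)$. The vector $\dot\Phi$ depends only on $(\dot D,\mathbf Lu)$, and it ranges over a space of dimension $\rho$ when these are unrestricted. Thus $\kappa\ge\rho-(2M-\dim T)-r$, which gives

$$\delta(H)\ge\rho-r.$$

Both assertions follow if $r\le2$. Assume from now on that $r\ge3$.

**Step 1: every motion in $T$ is rigid.** Consider the coordinate functionals $\gamma\mapsto\gamma_k$ on $W$. Let $O$ be the set of indices whose functional is zero. Group the other indices into $j$ classes, according to equality of their functionals up to sign. Then $j\ge r$.

Let $\Gamma$ be the set of pairs $kl$ for which $\gamma_k+\gamma_l$ is not identically zero on $W$. It contains every pair joining two different classes, and every pair joining a class to $O$. Let $U_\Gamma$ be the projection of $U$ onto the coordinates in $\Gamma$. We claim that

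$$\dim U_\Gamma\le j-r.\tag{8}$$

Choose $r$ coordinates that parametrize $W$. Give them integer values such that the resulting $\gamma$ satisfies $\gamma_k+\gamma_l\ne0$ for all $kl\in\Gamma$. This is possible because finitely many proper subspaces cannot cover $\mathbb Z^r$. The entries of $\gamma$ then have transcendence degree at most $j-r$ over $\mathbb F_0(D)$.

By (3), the vector

$$\zeta=\big(K_{kl}w_kw_l(\gamma_k+\gamma_l)\big)_{kl\in\Gamma}$$

annihilates $U_\Gamma$. Since $U_\Gamma$ is defined over $\mathbb Q$, the entries of $\zeta$ have transcendence degree at most $|\Gamma|-\dim U_\Gamma$. On the other hand, the algebraically independent elements $Y_e$ with $e\in\Gamma$ all belong to $\mathbb F_0(D,\gamma,\zeta)$. Hence

$$|\Gamma|\le(j-r)+|\Gamma|-\dim U_\Gamma,$$

which proves (8).

Now take a motion in $T$. Let $Q$ consist of one index from each class and at most one index from $O$. All pairs in $Q$ belong to $\Gamma$. By (8), the projection of $U$ onto these pairs has dimension at most $|Q|-3$. Lemma 3 shows that the motion is rigid on $Q$. Consequently $\dot q_{kl}=0$ whenever $kl$ joins two different classes or joins a class to $O$.

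Subtract a rigid motion so as to fix three points from different classes. Every other point has stationary distances to at least two of these three, and is not collinear with them. It is therefore fixed too. Thus $\dim T=3$, and (7) becomes

$$\delta(H)=2M-3+\kappa.\tag{9}$$

This proves assertion (1).

**Step 2: rigid motions are detected modulo $V$.** Suppose that $\rho\ge2M+3$. Adjoin the pairs $\partial_x\mathbf b(P_l),\partial_y\mathbf b(P_l)$ to $V$, one pair at a time. The dimension grows by at least $M+3$ in total, so at least two pairs contribute $2$ each. Let their indices be $k$ and $l$. These four vectors are independent modulo $V$.

For $\beta\in\mathbb F^M$, consider the map $\dot D\mapsto\dot{\mathbf B}^T\beta \bmod V$ on rigid motions. It is injective when $\beta$ is the indicator vector of $\{k,l\}$, since a nonzero rigid motion cannot fix two points. One of its $3\times3$ minors is therefore a nonzero polynomial in $\beta$ over $\mathbb C(D)$. The entries of $\alpha$ are algebraically independent over this field, so the map is also injective for $\beta=\alpha$.

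By (4), the image of $T\times U$ has dimension $3$ modulo $V$. In particular, $\kappa\ge3$.

If $H\ne\mathbb Q^E$, choose a nonzero rational vector $u\in U$. By (2), the derivation $(0,u)$ gives $\dot\Phi=\sum_eu_e\mathbf v_e\in V$. This vector is nonzero because the $Y_e$ are algebraically independent over $\mathbb F_0(D)$. Hence $\kappa\ge4$ in this case. Assertion (2) now follows from (9). ∎

### Proof of Lemma 7

We use $D$ as the coordinate on the ball. By (5), $\rho(D')=\rho(D)$, so the hypotheses are symmetric in $D$ and $D'$. Lemmas 5 and 6 show that the shared space is $\mathbb Q^E$ and that $\delta(\mathbb Q^E)=2M$. In particular, $q$ and $q'$ have the same rational span modulo constants.

**Step 1: two transcendence bases.** Put $\mathbb G_0=\mathbb F_0\mathbb F_0'$ and $\mathbb G=\mathbb F\mathbb F'$. The equality $\delta(\mathbb Q^E)=2M$ says that $\mathbb F$ is algebraic over $\mathbb F_0(\Phi,q,Y)$. Hence $\mathbb G$ is algebraic over $\mathbb G_0(D',Y')$, and by symmetry over $\mathbb G_0(D,Y)$.

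Let $\ell_0$ be the rational dimension, modulo constants, of the span of the imaginary exponents of both diagrams. Then $\operatorname{trdeg}_{\mathbb C}\mathbb G_0\le\ell_0$, while Ax–Schanuel gives

$$\operatorname{trdeg}_{\mathbb C}\mathbb G\ge|E|+\ell_0+2M.$$

So both $(D,Y)$ and $(D',Y')$ are transcendence bases of $\mathbb G$ over $\mathbb G_0$.

**Step 2: $V=V'$.** Let $\mathcal D$ be the space of $\mathbb G_0$-derivations of $\mathbb G$ that annihilate $q$, or equivalently $q'$. They move both diagrams rigidly. The subspaces $\mathcal D_0$ and $\mathcal D_0'$ that annihilate $D$ and $D'$, respectively, each have codimension $3$ in $\mathcal D$.

By (4), $\dot\Phi$ ranges over $V$ on $\mathcal D_0$ and over $V'$ on $\mathcal D_0'$. Hence $V\cap V'$ has codimension at most $3$ in each of $V$ and $V'$.

Take a derivation in $\mathcal D_0'$. For all $\beta$ in a subspace of $\mathbb G^M$ of codimension at most $3$, we can write $\mathbf B^T\beta=\mathbf B'^T\beta'$. Differentiating gives

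$$\dot{\mathbf B}^T\beta=\mathbf B'^T\dot\beta'-\mathbf B^T\dot\beta\in V+V'.$$

Thus $\dot{\mathbf B}^T$ has rank at most $3+3$ modulo $V$. Lemma 4 forces $\dot D=0$.

It follows that $\mathcal D_0'=\mathcal D_0$. Therefore $V=V'$, and $D'$ is algebraic over $\mathbb G_0(D)$.

**Step 3: the diagrams are congruent.** The $Y_e$ are now algebraically independent over $\mathbb G_0(D,D')$. The $Y'_e$ are constant multiples of distinct nonconstant monomials in $Y$, with rational exponents. Compare the two expansions (2) of $\Phi$. There must be a permutation $\sigma$ of $E$ and a constant vector $\epsilon$ such that

$$q'_{\sigma(e)}=q_e+\epsilon_e,\qquad \mathbf v'_{\sigma(e)}=\mathbf v_e.\tag{10}$$

Let $X\subset\mathbb C^E$ be the Zariski closure of the squared-distance vectors of planar configurations. It is a cone, and any nonempty open set of configurations gives the same closure. By (10), $X+\epsilon$ is obtained from $X$ by permuting coordinates, so it is also a cone. Hence

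$$X+t\epsilon=t(X+\epsilon)=X+\epsilon\qquad(t\ne0).$$

So $X$ is invariant under translation along $\epsilon$. The vector $\epsilon$ is then tangent to $X$ at its generic point, which means that $\epsilon=\dot q$ for some motion. Lemma 3 with $U=\mathbb C\epsilon$ gives $\epsilon=0$.

By the Boutin–Kemper theorem, some relabeling gives $q'=q$ at almost every point. By analyticity, a single relabeling works throughout the ball. After this relabeling, $\sigma$ is the identity and $P'_l=\tau(P_l)$, where the isometry $\tau$ depends analytically on $D$.

**Step 4: $\tau$ is constant.** Since the ranks are constant, $V=V'$ holds at every point of the ball. Differentiate, in the ordinary sense, along a coordinate of one point $P_k$.

For sections $\mathbf y$ of this family of subspaces, $\mathbf y\mapsto\dot{\mathbf y}\bmod V$ defines a linear map on $V$. Its image is spanned by the columns of $\dot{\mathbf B}^T$, and also by those of $\dot{\mathbf B}'^T$. The first description shows that its rank is at most $1$.

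The motion of $D'$ agrees with the rigid motion $\dot\tau\circ\tau^{-1}$ except at $P'_k$. That rigid motion therefore gives rank at most $2$ modulo $V'$. By Lemma 4, it is zero. This holds for every coordinate, so $\tau$ is constant.

**Step 5: $\mathbf\Psi'=\mathbf\Psi$.** Equations (2) and (10) give

$$\chi'_k+\chi'_l=\theta_{kl}(\chi_k+\chi_l),\qquad \theta_{kl}=\frac{K_{kl}w_kw_l}{K'_{kl}w'_kw'_l}.$$

For distinct indices $k,l,i,j$, it follows that

$$\theta_{kl}(\chi_k+\chi_l)+\theta_{ij}(\chi_i+\chi_j)=\theta_{ki}(\chi_k+\chi_i)+\theta_{lj}(\chi_l+\chi_j).$$

The four vectors are independent, so $\theta_{kl}=\theta_{ki}$. All these factors thus equal one function $\theta$. It is constant, because $\theta_{12}$ depends only on $P_1,P_2$ and $\theta_{34}$ only on $P_3,P_4$.

By analytic continuation,

$$\mathcal K(P-Q)\,w(P)\,w(Q)=\theta\,\mathcal K(\tau P-\tau Q)\,w(\tau P)\,w(\tau Q)$$

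for all $P,Q\in\mathbb R^2$. Taking $P=Q$ gives $w^2=\theta\,(w\circ\tau)^2$. The affine functions $w$ and $w\circ\tau$ have gradients of the same length, so $\theta=1$. Hence $\chi'_k+\chi'_l=\chi_k+\chi_l$ for all pairs, which gives $\chi'_l=\chi_l$. Persistence is positive, so also $w'_l=w_l$. Thus $\mathbf\Psi'=\mathbf\Psi$.

**Step 6: $\tau$ is the identity.** By (1), $\mathbf B'=\mathbf S\mathbf B$ with $\mathbf S=\mathbf G'^{-1}\mathbf G$. The matrix $\mathbf S$ is similar to a positive definite matrix, so it is diagonalizable with positive eigenvalues.

Every affine function $F$ is a spline. Applying $\mathbf B'=\mathbf S\mathbf B$ to its coefficient vector gives

$$\big(F(\tau P_l)\big)_l=\mathbf S\,\big(F(P_l)\big)_l .$$

Affine functions are determined by their values on $D$. So the operator $F\mapsto F\circ\tau$ is the restriction of $\mathbf S$ to an invariant subspace, and it too is diagonalizable with positive eigenvalues. Since $\tau$ is an isometry, these eigenvalues have modulus $1$. The operator is therefore the identity, and $D'=D$. ∎

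## 8 Appendix: Hermite Rank of Random Diagrams

We prove Lemma 11. Write $n=h-3$ for the number of cells on a side.

**Existence of the limit.** The Hermite rank has three elementary properties.

1. Adding a point increases $\rho$ by at most $3$, and this increment cannot grow when other points are added first.
2. The rank is subadditive, and it is additive over sets that share no B-spline.
3. For points in a square of cells, the rank can be computed in the spline space of that square, because restriction onto this space is surjective.

Property 1 shows that $\mathbb E\rho$ is concave in $M$, with increments in $[0,3]$.

Let $r_n(\lambda)$ be the expected rank of a homogeneous Poisson process with mean $\lambda$ per cell on $n\times n$ cells. The three properties give $r_n\le\lceil n/k\rceil^2r_k$. Therefore

$$r_n(\lambda)/n^2\to R(\lambda):=\inf_k r_k(\lambda)/k^2 .$$

Poisson averaging preserves concavity and the bounds on the increments. So $R$ is concave and $3$-Lipschitz. Counting isolated points, and then B-splines whose supports contain no point, gives

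$$3\lambda e^{-49\lambda}\le R(\lambda)\le1-e^{-16\lambda}.$$

Thus $R(0)=0$, $R'(0)=3$ and $R<1$.

Now let $M/h^2\to\lambda$. Replacing the sample by a Poisson process of intensity $\lambda n^2f$ changes $\mathbb E\rho$ by $o(h^2)$.

Suppose first that $f$ is constant on each square of a fixed finite partition. Discard strips of width $O(1)$ cells along the boundaries, leaving squares of cells that share no B-spline. This changes $\mathbb E\rho$ by $O(h)$, and properties 2 and 3 give the limit $R_f(\lambda)$.

For general $f$, both $R_f(\lambda)$ and the normalized Poisson expectation are $3\lambda$-Lipschitz in $f\in L^1$, the latter by coupling. Approximation by step functions proves the limit formula.

**The numerical bound.** The number $h^2-\rho$ is the dimension of the space of splines

$$S(s,t)=\sum_{j=1}^h u_j(s)B_j(t)$$

whose values and gradients vanish on $D$. Among these splines, consider those with $u_{j+1}=\dots=u_h=0$, and let $d_j$ be the dimension of the space of their components $u_j$. Then $h^2-\rho=\sum_jd_j$.

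Fix $2\le j\le n$. On the $j$th row of cells, $S=u_jB_j$. So $u_j$ has a double zero at the abscissa of each point in that row. On the preceding row, $S=u_{j-1}B_{j-1}+u_jB_j$, and the Wronskian of $B_{j-1}$ and $B_j$ is a nonzero polynomial. Almost surely, the conditions $S=\partial_tS=0$ force a zero of $u_j$ at the abscissa of each point there.

The number $A_i$ of prescribed zeros in the $i$th knot interval is therefore distributed as $A=2X_1+X_2$, where $X_1$ and $X_2$ are independent Poisson variables of mean $\lambda$. The $A_i$ are independent.

We assign zeros to B-splines using a first-in, first-out queue. For $i=1,\dots,n$:

- append the zeros in interval $i$, in increasing order and with multiplicity;
- keep only the first four entries of the queue;
- remove the first entry and assign it to $B_i$, or, if the queue is empty, assign an artificial site inside interval $i$.

At the end, assign the remaining entries to $B_{n+1},B_{n+2},B_{n+3}$, adding distinct artificial sites near $1$ if necessary.

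The assigned sites are nondecreasing, and a site in interval $i$ goes to one of $B_i,\dots,B_{i+3}$. By the Schoenberg–Whitney theorem, $u_j$ is determined by its values at the artificial sites. Hence $d_j$ is at most $3$ plus the number of steps at which the queue is empty.

The queue length after each step is an irreducible Markov chain on $\{0,1,2,3\}$, with transition $k\mapsto\max\{\min(k+A,4)-1,0\}$. Let $(p_0,\dots,p_3)$ be its stationary distribution, and put $t_k=e^{2\lambda}\Pr(A\ge k)$. A step is empty exactly when the previous length is $0$ and $A=0$, so the limiting frequency of empty steps is $p_0e^{-2\lambda}$. The four omitted values of $j$ contribute at most $4h$ to $\sum_jd_j$. Consequently,

$$1-R(\lambda)\le p_0e^{-2\lambda}.$$

Balancing the probability flow across the cut between $k$ and $k+1$ gives

$$p_1=t_2p_0,\qquad p_2=t_3p_0+t_2p_1,\qquad p_3=t_4p_0+t_3p_1+t_2p_2.$$

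At $\lambda=0.46$,

$$\begin{aligned}
t_2&=e^{2\lambda}-1-\lambda>1.04,\\
t_3&=t_2-\lambda-\lambda^2/2>0.48,\\
t_4&=t_3-\lambda^2-\lambda^3/6>0.25.
\end{aligned}$$

Therefore $1/p_0>1+1.04+1.56+2.37=5.97$. Since $e^{-0.92}<0.4$, we obtain $R(0.46)>1-0.4/5.97>0.93$. ∎
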